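\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{fact}[proposition]{Fact}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title{The Epsilon-Subdifferential of Convex Piecewise-Defined Functions
in Optimal Time: A Short Primal Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumar and Lucet showed that the $\epsilon$-subdifferential of a univariate
convex piecewise linear-quadratic function can be evaluated in logarithmic
time, and that its whole graph can be built in linear time. We derive both
results from one elementary inequality, which singles out the piece of the
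function that determines each endpoint. Evaluation is then a binary search,
and the graph is obtained by merging two sorted lists. The argument uses no
conjugate, does not distinguish kinks from smooth points or linear from
quadratic pieces, and carries over to other convex piecewise-defined functions.
\end{abstract}

\section{Introduction}

The $\epsilon$-subdifferential collects the slopes that satisfy the subgradient
inequality up to a tolerance $\epsilon$. It goes back to Br\o{}ndsted and
Rockafellar~\cite{BR65} and is a basic tool in the analysis of bundle
methods~\cite{HUL93}. Computing such objects exactly is a task of computational
convex analysis~\cite{Luc10}, where piecewise linear-quadratic (PLQ) functions
are a standard model~\cite{LBT09}.

For a univariate convex PLQ function $f$ with $n$ pieces, Bajaj, Hare and
Lucet~\cite{BHL17} obtained $\partial_\epsilon f(x)$ in $O(n)$ time by comparing
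the conjugate $f^*$ with an affine function. Kumar and Lucet~\cite{KL18} lowered
the cost to $O(\log n)$, computed the graph of $\partial_\epsilon f$ in $O(n)$
time, and extended both results beyond PLQ
functions.\footnote{Statement numbers and descriptions of \cite{KL18} refer to
the arXiv version. The abstract of the journal version also announces
optimality, so we include a proof of the lower bounds.}
They use two different methods. The pointwise algorithm is dual: it searches the
graph of $f^*$, rebuilds part of $f^*$ by interpolation, and takes its
correctness from~\cite{BHL17}. The graph algorithm follows a moving point of
tangency. It distinguishes three types of contact, three kinds of first piece and
three kinds of last piece, and it sets aside three kinds of one-piece functions.

We give a single proof of both results that avoids this case analysis. The lower
endpoint of $\partial_\epsilon f(x)$ is a supremum of difference quotients.
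Instead of following the point where the supremum is attained, which may be
nonunique or fail to exist, we only ask to which piece the supremum can be
restricted. Replacing $f$ by a supporting line answers that question
(Lemma~\ref{l:piece}). What remains is to minimize $ad+\delta/d$ over an interval
of values of $d$ (Lemma~\ref{l:formula}). We thus recover
\cite[Propositions 3.1, 4.6 and 4.2]{KL18} as Propositions~\ref{p:point},
\ref{p:graph} and~\ref{p:grid}, using only the definition of
$\partial_\epsilon f$ and elementary properties of convex functions on the line.

Several ingredients are borrowed. The description by difference quotients is
classical~\cite[Chapter XI]{HUL93}. So is the use of binary search to draw a
tangent from a point to a convex polygon; see e.g.\ \cite{KS95}. Merging sorted
lists also underlies the linear-time Legendre transform~\cite{Luc97}.
From~\cite{KL18} we keep the reduction to one endpoint by reflection, the
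comparison that drives the search (\eqref{e:test} below is its primal form), and
the idea of intersecting supporting lines with the graph of $f-\epsilon$ while two
indices advance. Our contribution is the proof through Lemmas~\ref{l:piece}
and~\ref{l:formula}, and the shorter algorithms it yields.

Section~\ref{s:prel} fixes the notation. Section~\ref{s:point} treats a single
point and Section~\ref{s:graph} the whole graph. Section~\ref{s:ext} covers
non-PLQ functions, and Section~\ref{s:conc} concludes.

\section{Preliminaries and Notations}\label{s:prel}

Let $f:\R\to\R\cup\{+\infty\}$ be proper, convex and lower semi-continuous (lsc),
and let $\epsilon>0$. For $x\in\dom f=\{x: f(x)<+\infty\}$, put
\[
\partial_\epsilon f(x)=\{s\in\R : f(y)\ge f(x)+s(y-x)-\epsilon
\text{ for all } y\in\R\}.
\]
This set is empty by convention for $x\notin\dom f$. For distinct
$x,y\in\dom f$, the line through $(y,f(y))$ and $(x,f(x)-\epsilon)$ has slope
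\[
q(x,y)=\frac{f(x)-\epsilon-f(y)}{x-y}.
\]
With $y$ ranging over $\dom f$, $\sup\emptyset=-\infty$ and
$\inf\emptyset=+\infty$, define
\[
g(x)=\sup_{y<x}q(x,y),\qquad \bar g(x)=\inf_{y>x}q(x,y).
\]

\begin{fact}\label{f:quot}
For $x\in\dom f$, we have
$\partial_\epsilon f(x)=\{s\in\R: g(x)\le s\le\bar g(x)\}$.
\end{fact}

\begin{proof}
The defining inequality is trivial if $y=x$ or $y\notin\dom f$. Otherwise it
reads $s\ge q(x,y)$ when $y<x$, and $s\le q(x,y)$ when $y>x$.
\end{proof}

Until Section~\ref{s:ext}, $f$ is PLQ with $n$ pieces. That is, there are
$-\infty\le x_0<x_1<\dots<x_n\le+\infty$ such that $\dom f$ is the union of the
intervals $I_j=[x_{j-1},x_j]\cap\R$, and $f$ agrees on $I_j$ with a polynomial
\[
p_j(y)=a_jy^2+b_jy+c_j,\qquad a_j\ge0 .
\]
We include one-point domains by also allowing $n=1$, $x_0=x_1\in\R$, $a_1=0$.
The input is the PLQ matrix of~\cite{LBT09}. Its rows are $(x_j,a_j,b_j,c_j)$,
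with an additional first or last row for a half-line on which $f=+\infty$.
Reading an entry, comparisons, arithmetic operations and square roots have unit
cost, and $\log n$ stands for $\max(1,\log n)$ in upper bounds.

It is enough to compute $g$. Indeed, substituting $(-x,-y)$ for $(x,y)$ shows that
$\bar g(x)=-g_h(-x)$, where $g_h$ is the function $g$ associated with
$h(y)=f(-y)$. The $j$th piece of $h$ is $p_{n+1-j}(-y)$ on $-I_{n+1-j}$, so any
row of its matrix is available in constant time without building that matrix.

\section{Computing $\partial_\epsilon f(x)$}\label{s:point}

For $1\le k<n$, let $s_k=p_k'(x_k)$ be the left derivative of $f$ at $x_k$, and
set
\[
\ell_k(y)=f(x_k)+s_k(y-x_k),\qquad
S_k=\{x: f(x)-\ell_k(x)\le\epsilon\},\qquad t_k=\sup S_k .
\]
Also set $t_0=-\infty$ and $t_n=+\infty$. We call the $t_k$ \emph{thresholds}.
By convexity, $\ell_k\le f$. The set $S_k$ is a closed interval containing $x_k$,
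so for $x\in\dom f$ and $1\le k<n$,
\begin{equation}\label{e:test}
x\le t_k\quad\Longleftrightarrow\quad
x\le x_k\ \text{ or }\ f(x)-\ell_k(x)\le\epsilon .
\end{equation}
Once $f(x)$ is known, we can therefore compare $x$ with $t_k$ in constant time
without computing $t_k$. The thresholds tell us which piece to look at.

\begin{lemma}\label{l:piece}
If $x\in\dom f$ and $t_{j-1}<x\le t_j$, then
$g(x)=\sup\{q(x,y): y\in I_j,\ y<x\}$.
\end{lemma}

\begin{proof}
Let $y\in\dom f$ with $y<x$. Whenever $1\le k<n$ and $x_k<x$, the bound
$f(y)\ge\ell_k(y)$ gives
\begin{equation}\label{e:key}
q(x,y)\le s_k+\frac{f(x)-\ell_k(x)-\epsilon}{x-y},
\qquad\text{with equality at } y=x_k .
\end{equation}
If $y<x_{j-1}$, take $k=j-1$. Since $x>t_k\ge x_k$, the numerator is positive
by~\eqref{e:test}, so the right-hand side grows as $y$ moves up to $x_k$.
If $y>x_j$, take $k=j$. Since $x_k<x\le t_k$, the numerator is nonpositive, so
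the right-hand side does not decrease as $y$ moves down to $x_k$. In both cases
$q(x,y)\le q(x,x_k)$, where $x_k\in I_j$ and $x_k<x$. Hence the points outside
$I_j$ can be left out of the supremum.
\end{proof}

On a single piece the supremum has a closed form.

\begin{lemma}\label{l:formula}
Let $x\in\dom f$ and $t_{j-1}<x\le t_j$. Put $\delta=p_j(x)-f(x)+\epsilon$ and
$w=x-x_{j-1}\in[0,+\infty]$. Then $\delta\ge0$ and, with the convention
$-\epsilon/0=-\infty$,
\begin{equation}\label{e:formula}
g(x)=
\begin{cases}
\dfrac{f(x)-\epsilon-f(x_{j-1})}{x-x_{j-1}}
   &\text{if } w<+\infty \text{ and } a_jw^2<\delta,\\[3mm]
p_j'(x)-2\sqrt{a_j\delta} &\text{otherwise.}
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
If $y=x-d\in I_j$ with $d>0$, then $f(y)=p_j(x)-p_j'(x)d+a_jd^2$. So
Lemma~\ref{l:piece} reads
\[
g(x)=p_j'(x)-\inf\{\varphi(d): d>0,\ x-x_j\le d\le w\},\qquad
\varphi(d)=a_jd+\frac{\delta}{d}.
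\]
Note that $\varphi'(d)$ has the sign of $a_jd^2-\delta$.

The constraint $d\ge x-x_j$ can be dropped. If $x\le x_j$, it is void, and
$\delta=\epsilon$ because $x\in I_j$. If $x>x_j$, then $j<n$ and \eqref{e:test}
gives $\delta\ge p_j(x)-\ell_j(x)=a_j(x-x_j)^2$, so $\varphi$ is nonincreasing on
$(0,x-x_j]$. In either case $\delta\ge0$.

If $w=0$, then $\delta=\epsilon$, no $d$ is feasible, and both sides
of~\eqref{e:formula} equal $-\infty$. Assume $w>0$. In the first case
of~\eqref{e:formula}, $\varphi$ decreases on $(0,w]$, so the best choice is $d=w$,
i.e.\ $y=x_{j-1}$. In the second case, $w=+\infty$ or $\varphi$ is nondecreasing
on $[w,+\infty)$. The constraint $d\le w$ can then be dropped as well, and
$\inf_{d>0}\varphi(d)=2\sqrt{a_j\delta}$ for all $a_j,\delta\ge0$.
\end{proof}

Algorithm~\ref{a:point} finds the index $j$ by bisection.

\begin{algorithm}[H]
\caption{Computing $g(x)$ for $x\in\dom f$}\label{a:point}
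\begin{algorithmic}[1]
\State Find $i$ with $x\in I_i$ by binary search, and evaluate $f(x)=p_i(x)$
\State $l\gets0$; $j\gets n$
\While{$j-l>1$}
  \State $k\gets\lfloor(l+j)/2\rfloor$
  \State \textbf{if} $x\le t_k$ \textbf{then} $j\gets k$ \textbf{else} $l\gets k$
         \Comment{decided by \eqref{e:test}}
\EndWhile
\State \textbf{return} the value \eqref{e:formula}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:point}
Given the matrix of a proper convex PLQ function $f$ with $n$ pieces,
$x\in\dom f$ and $\epsilon>0$, the possibly unbounded interval
$\partial_\epsilon f(x)$ can be computed in $O(\log n)$ worst-case time, with no
preprocessing.
\end{proposition}

\begin{proof}
The inequalities $t_l<x\le t_j$ hold at the start of the loop and are preserved by
it. After $O(\log n)$ constant-time steps we have $l=j-1$, so
Algorithm~\ref{a:point} returns $g(x)$ by Lemma~\ref{l:formula}. A second run, on
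$h$ at $-x$, gives $\bar g(x)$, and Fact~\ref{f:quot} applies.
\end{proof}

\section{Computing $\gph\partial_\epsilon f$}\label{s:graph}

By Fact~\ref{f:quot}, the set
$\gph\partial_\epsilon f=\{(x,s): s\in\partial_\epsilon f(x)\}$ is the region over
$\dom f$ between $g$ and $\bar g$. Formula~\eqref{e:formula} depends on just two
indices: the position $i$ of $x$ among the breakpoints, which gives $f(x)=p_i(x)$,
and its position $j$ among the thresholds. Algorithm~\ref{a:graph} therefore
computes the thresholds and merges them with the breakpoints.

\begin{algorithm}[H]
\caption{Computing a table for $g$}\label{a:graph}
\begin{algorithmic}[1]
\State $i\gets1$
\For{$k=1,\dots,n-1$}
  \State \textbf{while} $i<n$ and $x_i\le t_k$ \textbf{do} $i\gets i+1$
         \Comment{decided by \eqref{e:test}}\label{al:scan}
  \State $t_k\gets\sup\{x\in I_i: p_i(x)-\ell_k(x)\le\epsilon\}$\label{al:root}
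\EndFor
\State Merge $(x_1,\dots,x_{n-1})$ and $(t_1,\dots,t_{n-1})$ into
       $z_1\le\dots\le z_{2n-2}$; set $z_0=-\infty$, $z_{2n-1}=+\infty$
\State \textbf{return} the rows $(z_r,i_r,j_r)$, $1\le r\le 2n-1$, where $i_r-1$
       and $j_r-1$ count the entries taken from the first and second list,
       respectively, among $z_1,\dots,z_{r-1}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:graph}
Let $f$ be a proper convex PLQ function with $n$ pieces, and let $\epsilon>0$.
Algorithm~\ref{a:graph} runs in $O(n)$ time, and every
$x\in(z_{r-1},z_r]\cap\dom f$ satisfies
\begin{equation}\label{e:row}
x\in I_{i_r}\qquad\text{and}\qquad t_{j_r-1}<x\le t_{j_r}.
\end{equation}
Consequently, $\gph\partial_\epsilon f$ can be computed in $O(n)$ time, in the
form of explicit formulas for $g$ and $\bar g$ on $O(n)$ intervals.
\end{proposition}

\begin{proof}
The thresholds are sorted. Indeed, for $1\le k\le n-2$ we have
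$\ell_k(x_{k+1})\le f(x_{k+1})=\ell_{k+1}(x_{k+1})$ and $s_k\le s_{k+1}$, so
$\ell_k\le\ell_{k+1}$ on $[x_{k+1},+\infty)$. Each point of $S_k$ thus lies to the
left of $x_{k+1}$ or belongs to $S_{k+1}$, whence $t_k\le t_{k+1}$.

It follows that $x_{i-1}\le t_k$ throughout the loop: this holds for $i=k=1$ and
survives every increment of $i$ or $k$. When Line~\ref{al:scan} ends we also have
$t_k\le x_i$. The right end of the closed interval $S_k$ then lies in
$[x_{i-1},x_i]$, so $t_k=\sup(S_k\cap I_i)$, whether $t_k$ is finite or not.
Hence Line~\ref{al:root} is correct. It takes constant time, since it solves an
inequality of degree at most two. The index $i$ is incremented fewer than $n$
times in total, and the merge with its two counters is linear, so the running time
is $O(n)$.

If $z_{r-1}<x\le z_r$, the merged entries smaller than $x$ are exactly
$z_1,\dots,z_{r-1}$, which proves~\eqref{e:row}. On that row, $g$ is given
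by~\eqref{e:formula} with $j=j_r$ and $f(x)=p_{i_r}(x)$. The condition
in~\eqref{e:formula} is either always false or an inequality of degree at most two
in $x$. In constant time it splits the row into at most three intervals, each
carrying a single formula. Running the same computation on $h$ gives $\bar g$.
\end{proof}

The three types of pieces in~\cite{KL18} are visible in~\eqref{e:formula}: its
first line is rational in $x$, and its second line is constant if $a_j=0$ and is
otherwise an affine function minus the square root of a quadratic.

\begin{example}
Let $f(y)=y^2$ for $y\le0$ and $f(y)=y$ for $y\ge0$. Then $x_1=0$, $\ell_1=0$ and
$t_1=\epsilon$. The rows are $(0,1,1)$, $(\epsilon,2,1)$ and $(+\infty,2,2)$, and
\eqref{e:formula} gives
\[
g(x)=\begin{cases}
2x-2\sqrt{\epsilon} & \text{if } x\le0,\\
2x-2\sqrt{x^2-x+\epsilon} & \text{if } 0<x\le\epsilon,\\
1-\epsilon/x & \text{if } x>\epsilon.
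\end{cases}
\]
\end{example}

\begin{proposition}\label{p:grid}
From the matrix of $f$ and the tables for $f$ and $h$, the set
$\partial_\epsilon f(x)$ is obtained in $O(\log n)$ time. Its values at $m$ sorted
points are obtained in $O(\min(m\log n,\,n+m))$ time, even if the tables are not
supplied.
\end{proposition}

\begin{proof}
For one point, locate its row in each table by binary search and
apply~\eqref{e:formula}. For $m$ points, take the cheaper of two methods: apply
Proposition~\ref{p:point} to each point, or build the tables and find all the rows
by merging the points with the $z_r$ (after reflecting the points, in the case of
$h$).
\end{proof}

The bounds of Propositions~\ref{p:point} and~\ref{p:graph} are optimal even if
only accesses to the input are charged.

\begin{proposition}\label{p:lower}
Fix $\epsilon>0$. In the worst case, a deterministic algorithm must read at least
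$\log_3 n$ rows of the PLQ matrix to compute $\partial_\epsilon f(x)$, and at least
$n$ rows to output explicit formulas for $\gph\partial_\epsilon f$.
\end{proposition}

\begin{proof}
After scaling $f$ we may take $\epsilon=1/4$.

For $1\le k\le n$, let $f_k$ be the piecewise linear interpolant of $y^2$, with
domain $[0,2n]$, at the nodes $x_j=j$ for $0\le j<k$ and $x_j=j+n$ for
$k\le j\le n$. It has slope $\sigma_k=2k+n-1$ on $[n-1,n+1]$. Taking $y=n\pm1$ in
the definition gives
$\sigma_k\in\partial_\epsilon f_k(n)\subset[\sigma_k-\frac14,\sigma_k+\frac14]$,
so these $n$ inputs have distinct answers at $x=n$. The row of piece $j$ depends
on $k$ only through the sign of $k-j$. An algorithm reading at most $r$ rows
therefore has at most $3^r$ outputs on this family, and $3^r\ge n$.

Now let $f$ be the interpolant of $y^2$ at $0,1,\dots,n$, with domain $[0,n]$, and
obtain $\tilde f$ by replacing its $k$th piece with $y^2$. This changes one row
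and preserves convexity. At $x=k-\frac12$, the line of slope $2k$ through
$(x,\tilde f(x)-\epsilon)$ is the tangent to $y^2$ at $k$, so
$2k\in\partial_\epsilon\tilde f(x)$. The corresponding line for $f$ is higher by
$\frac14$ and passes above $(k,f(k))$, so $2k\notin\partial_\epsilon f(x)$. On
input $f$, the row of every piece must therefore be read.
\end{proof}

\section{Extension to non-PLQ functions}\label{s:ext}

Let $f$ be any proper lsc convex function whose domain has endpoints $x_0,x_n$ and
is subdivided at interior points $x_1<\dots<x_{n-1}$. Put
$I_j=[x_{j-1},x_j]\cap\dom f$, let $p_j$ be the restriction of $f$ to $I_j$, and
let $s_k$ be any fixed subgradient of $f$ at $x_k$. Assume that the following
operations on a single piece take constant time, for $f$ and for its
reflection~$h$:
\begin{enumerate}[(i)]
\item evaluating $f$ on $[x_{j-1},x_j]$, and obtaining $s_j$ when $j<n$;
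\item intersecting a line $\ell$ with the piece, i.e.\ finding
      $\sup\{x\in I_j: p_j(x)\le\ell(x)\}$;
\item drawing the tangent to the piece from a given point $(x,f(x)-\epsilon)$,
      i.e.\ finding $\sup\{q(x,y): y\in I_j,\ y<x\}$.
\end{enumerate}
Operations (ii) and (iii) correspond to solving the tangency equation of
\cite[Lemma 4.3]{KL18} for either of its two unknowns. An assumption such as (iii)
cannot be avoided, since for $n=1$ it is the evaluation problem itself.

\begin{proposition}
Under (i) and (iii), $\partial_\epsilon f(x)$ can be computed in $O(\log n)$ time.
Under (i) and (ii), tables satisfying~\eqref{e:row} can be built in $O(n)$ time.
Under all three assumptions, each row evaluates its boundary of
$\gph\partial_\epsilon f$ in constant time, and Proposition~\ref{p:grid} holds.
\end{proposition}

\begin{proof}
The proofs of Fact~\ref{f:quot}, \eqref{e:test}, Lemma~\ref{l:piece}
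and~\eqref{e:row} use only that $\ell_k\le f$ with equality at $x_k$, that the
$s_k$ are nondecreasing, and that $S_k$ is a closed interval. These properties
hold for every lsc convex $f$. It remains to carry out Line~\ref{al:root} of
Algorithm~\ref{a:graph} by (ii) with $\ell=\ell_k+\epsilon$, and to replace each
use of~\eqref{e:formula} by Lemma~\ref{l:piece} and (iii).
\end{proof}

\section{Conclusion and future work}\label{s:conc}

Inequality~\eqref{e:key} shows that, between consecutive thresholds, the supremum
defining the lower endpoint of $\partial_\epsilon f(x)$ can be restricted to one
piece of $f$. Searching the thresholds gives the logarithmic bound, and listing
them gives the linear bound. The form of the pieces matters only in the one-piece
subproblems.

Our analysis assumes exact arithmetic, and the behaviour of~\eqref{e:formula} in
floating point remains to be examined. The proof also relies on the ordering of
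the real line, so bivariate functions would call for a different idea.

\end{document}
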